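# Sharp lower bounds for the two terms in the structure theorem on submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a smooth compact submanifold with boundary, a shape derivative is the sum of a face term, which acts on normal fields, and a front term, which acts on the conormal velocity of the boundary. We consider shape functions that are differentiable along all isotopies in an isotopy class of positive codimension, and we ask how small one term can be throughout the class. A uniform bound for the face term in the dual of $C^s$ bounds the front term exactly when $s=0$, or when $s<1$ and the codimension is at least two. In the remaining cases it yields a Hölder estimate along flows with exponent $1/(1+\min\{s,1\})$, and we construct shape functions showing that this exponent is optimal. In particular, the face term determines the shape function up to a constant. The front term does so too if every component has boundary, but it gives no modulus of continuity.

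## 1 Introduction

For a smooth domain $\Omega$, the Hadamard–Zolésio theorem [4] reduces the derivative of a shape function $J$ to a single distribution on the boundary:
$$dJ(\Omega)(X)=g(X\cdot\nu).\tag{1.1}$$
A version for sets of finite perimeter was proved in [8].

At a crack, two kinds of terms appear. In [7] the derivative at a planar crack was split into a distribution acting on the normal velocity and one contribution from each tip. Cracks of codimension one in $\mathbf R^d$ were treated in [9].

In [12, Theorem 5.5] Sturm obtained the formula for compact submanifolds $M\subset\mathbf R^d$ of any dimension $m$:
$$dJ(M)(X)=h_M(X^\perp)+g_M(X|_{\partial M}\cdot\nu).\tag{1.2}$$
Here $X^\perp$ is the normal part of $X$ and $\nu$ is the outward conormal. We call $h$ the *face term* and $g$ the *front term*. For a recent numerical use of shape derivatives at open curves, see [3].

These theorems concern one shape at a time, and at one shape either term can vanish while the other does not. In this paper we ask whether a term of (1.2) can be dropped, exactly or approximately, on a whole class of shapes. Let $M$ be smooth, with $1\le m<d$ and $\partial M\neq\emptyset$. Let $\Xi$ be its isotopy class in an open set $D\supset M$, which may be arbitrarily thin. Suppose that $J$ is differentiable along all isotopies in $\Xi$. Denote by $H_s(J)$ the supremum over $N\in\Xi$ of the norm of $h_N$ in the dual of $C^s$, where Hölder norms refer to the Euclidean distance.

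Our main result says that a lower bound
$$H_s(J)\ge c\,\|g_M\|_s,\tag{1.3}$$
with $c>0$ independent of $J$, holds if and only if $s=0$, or $0<s<1$ and $d-m\ge2$. For $s=0$ one can take $c=1$. In all other cases we determine what replaces (1.3). If $\Phi_t$ is the flow of a smooth field with $X\cdot\nu\not\equiv0$, then for small $t>0$
$$c\,t^\beta\le\sup_{H_s(J)\le1}|J(\Phi_t(M))-J(M)|\le C\,t^\beta,\qquad \beta=\frac1{1+\min\{s,1\}}.\tag{1.4}$$
So cracks of codimension one and cracks of higher codimension obey different estimates, although (1.2) is the same for both.

We also show that $g$ determines $J$ up to a constant if every component of $M$ has boundary. For such $M$, every non-constant $J$ needs both terms of (1.2) somewhere in $\Xi$. This corrects the last example in the arXiv version of [12].

We know of no earlier estimate relating the two terms. The idea of reaching a forbidden direction by a loop of allowed motions, and the exponent $1/2$, come from the Chow–Rashevskii and ball–box theorems [11]. Controllability results for diffeomorphism groups are given in [1, 2]. There the constraint is fixed in the ambient space, whereas ours moves with the shape. Michor and Mumford [10] used fine oscillations to shorten paths of submanifolds without boundary in the $L^2$ metric. Other borrowed devices are credited where they occur.

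Section 2 fixes the notation and the class of shape functions.

Section 3 shows how to advance the boundary using only normal velocities.

Section 4 limits the size of such an advance and provides a method for building differentiable shape functions.

Section 5 contains the main theorems, and Section 6 discusses examples.

## 2 Preliminaries

### 2.1 Submanifolds and isotopies

Throughout, $1\le m<d$. A **submanifold** is a compact $m$-dimensional $C^\infty$-submanifold $N$ of $\mathbf R^d$ with $\partial N\ne\emptyset$. We write $P_N(q)$ for the orthogonal projection onto $T_qN$, and we put $V^\top=P_NV$ and $V^\perp=V-V^\top$.

An **isotopy** of $N$ is a smooth family of embeddings $F_t:N\to\mathbf R^d$, $t\in[0,T]$. We do not require $F_0=\mathrm{id}$. It joins $N_0$ to $N_T$, where $N_t=F_t(N)$, and its velocity is $V_t=\partial_tF_t\circ F_t^{-1}$. We call it

- a **face isotopy** if $V_t\cdot\nu=0$ on $\partial N_t$ for all $t$;
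- a **front isotopy** if $V_t^\perp=0$ for all $t$.

After reparametrising $N$ and time, isotopies can be reversed and concatenated.

We fix a submanifold $M$ and an open set $D\supset M$. Let $\Xi$ be the set of submanifolds joined to $M$ by an isotopy in $D$. Let $\hat M\subset D$ be a submanifold obtained by attaching a short outer collar to $M$. Choose $r\in C^\infty(\hat M)$ and $w_0>0$ with
$$M=\{r\le0\},\qquad \partial M=\{r=0\},\qquad|\nabla r|=1\ \text{ on }\{|r|\le w_0\}.$$

We will use the following estimate. If the non-zero singular values of two matrices $A,A'$ are at least $c$, then the orthogonal projections onto their ranges satisfy
$$|P-P'|\le 2c^{-1}|A-A'|.\tag{2.1}$$
Indeed, $P-P'=(I-P')P-P'(I-P)$ and $(I-P')P=(I-P')(A-A')A^+$, where $A^+$ is the pseudoinverse. The transpose of the other term is handled in the same way.

### 2.2 Norms

For a smooth function or field $Y$ on $N$ or on $\partial N$, put $\|Y\|_0=\sup|Y|$. For $0<s\le1$ put
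$$[Y]_s=\sup_{p\ne q}\frac{|Y(p)-Y(q)|}{|p-q|^s},\qquad\|Y\|_s=\|Y\|_0+[Y]_s.$$
These quantities satisfy
$$[Y]_s\le2\|Y\|_0^{1-s}[Y]_1^s.\tag{2.2}$$
For $s>1$ put $\|Y\|_s=\|Y\|_1+\inf\|\bar Y\|_{C^s(\mathbf R^d)}$, where $\bar Y$ runs over the smooth extensions of $Y$.

A smooth map $F:N\to\mathbf R^d$ with $[F-\mathrm{id}]_1\le1/2$ is an embedding, and then $\|Y\circ F^{-1}\|_s\le2\|Y\|_s$ for $s\le1$.

### 2.3 The face term and the front term

**Definition 2.1.** A shape function $J:\Xi\to\mathbf R$ is **differentiable** if for each $N\in\Xi$ there is a continuous linear functional $dJ(N)$ on $C^\infty(N,\mathbf R^d)$ such that
$$\frac d{dt}J(N_t)=dJ(N_t)(V_t)$$
along every isotopy in $\Xi$.

This is shape differentiability with time-dependent velocities allowed. It holds, for example, if each map $W\mapsto J((\mathrm{id}+W)(N))$ is Fréchet differentiable at $0$ in some $C^k$ norm. No continuity of $N\mapsto dJ(N)$ is assumed.

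The two terms of (1.2) are recovered as follows. For a normal field $Y$, let $h_N(Y)=dJ(N)(Y)$. For $\varphi\in C^\infty(\partial N)$, let $g_N(\varphi)=dJ(N)(Z)$, where $Z$ is any tangent field with $Z\cdot\nu=\varphi$. The choice of $Z$ does not matter, because the flow of a field tangent to both $N$ and $\partial N$ preserves $N$.

We denote the norms dual to $\|\cdot\|_s$ by the same symbol and set
$$H_s(J)=\sup_{N\in\Xi}\|h_N\|_s,\qquad G_s(J)=\sup_{N\in\Xi}\|g_N\|_s.$$
In proving an estimate we may assume that these numbers are finite. By the mean value inequality,
$$|J(N_T)-J(N_0)|\le H_s(J)\int_0^T\|V_t^\perp\|_s\,dt\quad\text{for face isotopies in }\Xi,\tag{2.3}$$
$$|J(N_T)-J(N_0)|\le G_s(J)\int_0^T\|V_t\cdot\nu\|_s\,dt\quad\text{for front isotopies in }\Xi.\tag{2.4}$$

From now on $J$ denotes a differentiable shape function. Constants never depend on $J$, and $\beta$ is the exponent in (1.4).

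## 3 Moving the boundary by normal velocities

### 3.1 Bending a collar

A motion can be turned into a face isotopy by bending a thin collar until the conormal is perpendicular to the velocity. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(z)=z$ near $0$.

Consider an isotopy of $M$ of the form
$$F_t=F_0+t\chi Z,\qquad t\in[0,T],$$
with $\chi\in C^\infty(M)$ and $Z\in C^\infty(M,\mathbf R^d)$. Let $Z_t^\perp(x)$ be the part of $Z(x)$ normal to $M_t$ at $F_t(x)$. Let $\nabla_tr(x)$ be the gradient of $r\circ F_t^{-1}$ on $M_t$ at that point. Suppose that $\tilde\chi\in C^\infty(M)$ equals $1$ on $\operatorname{supp}\chi$ and that $Z_t^\perp\ne0$ on $\operatorname{supp}\tilde\chi$. For $0<w\le w_0$ and $\lambda\in[0,1]$ put
$$F_t^\lambda=F_t+\lambda w\,\zeta(r/w)B_t,\qquad B_t=-\tilde\chi\,\frac{Z\cdot\nabla_tr}{|\nabla_tr|^2}\,\frac{Z_t^\perp}{|Z_t^\perp|^2}.\tag{3.1}$$
The field $B_t$ is needed only on the collar $\{r\ge-w_0\}$, where it is smooth.

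**Lemma 3.1.** If all $F_t^\lambda$ are embeddings, then the path
$$(t,\lambda):\quad(0,0)\to(0,1)\to(T,1)\to(T,0)$$
gives a face isotopy from $M_0$ to $M_T$.

*Proof.* On $\partial M$ we have $F_t^\lambda=F_t$ and $dF_t^\lambda=dF_t+\lambda B_t\,dr$. So the boundary is at rest in the first and third stages.

In the second stage its velocity is $\chi Z$. The vector $\nabla_tr/|\nabla_tr|^2+B_t$ is non-zero, tangent to $F_t^1(M)$ and orthogonal to $\partial M_t$. Hence it spans the conormal line. By (3.1) it is orthogonal to $Z$ wherever $\tilde\chi=1$. ∎

**Proposition 3.2.** We have $\|dJ(M)\|_0\le H_0(J)$.

*Proof.* First let $Z$ be nowhere tangent to $M$ on $\operatorname{supp}\chi$. Take $F_0=\mathrm{id}$, and choose $\tilde\chi$ and a small $T$ so that (3.1) is defined and $F_t$ is an isotopy in $D$.

The map $F_t^\lambda$ parametrises a normal graph of height $O(w)$ over $M_t$. For small $w$ it is therefore an embedding into $D$. The velocities of the three stages are $O(w)$, $\chi Z+O(w)$ and $O(w)$. Applying (2.3) and letting $w\to0$ gives $|J(M_T)-J(M)|\le H_0(J)\,T\|\chi Z\|_0$. Thus
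$$|dJ(M)(\chi Z)|\le H_0(J)\|\chi Z\|_0.\tag{3.2}$$

Since $m<d$, near each point of $M$ there is a constant basis of $\mathbf R^d$ consisting of non-tangent vectors. By (3.2) and a partition of unity, $dJ(M)$ is a finite vector measure $\mu$.

Now let $X$ be any smooth field on $M$. For $e\in\mathbf R^d$ consider the closed set
$$A_e=\{x\in M:X(x)+e\in T_xM\}.$$
For fixed $x$, the vectors $e$ with $x\in A_e$ form a Lebesgue null set. By Fubini's theorem, $|\mu|(A_e)=0$ for almost every $e$.

For such an $e$, apply (3.2) with $Z=X+e$ and with functions $0\le\chi\le1$ that are supported outside $A_e$ and tend to $1$ on $M\setminus A_e$. We obtain $|\mu(X+e)|\le H_0(J)\|X+e\|_0$. It remains to let $e\to0$. ∎

For $s>0$ a very thin bend is expensive, so its width has to be balanced against its angle.

**Proposition 3.3.** Let $s>0$. There are $k$, $C$ and $\varepsilon_0>0$, depending on $M,D,s$, such that
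$$|J((\mathrm{id}+W)(M))-J(M)|\le CH_s(J)\,\varepsilon^\beta$$
for all smooth $W:M\to\mathbf R^d$ with $\|W\|_{C^k}\le\varepsilon\le\varepsilon_0$.

*Proof.* Fix an integer $k\ge s+3$. Put
$$\delta=\varepsilon^\beta,\qquad\alpha=\varepsilon/\delta=\delta^{\min\{s,1\}}.$$
Then $\delta\le\alpha$, and both tend to $0$ with $\varepsilon$.

Choose a finite partition of unity $(\chi_j)$ on $M$, cutoffs $\tilde\chi_j$ equal to $1$ on $\operatorname{supp}\chi_j$, and smooth normal fields $n_j$ with $|n_j|=1$ on $\operatorname{supp}\tilde\chi_j$. Starting from the identity, run for each $j$ in turn through two segments $F_t=F_0+t\chi Z$, $t\in[0,1]$, with
$$(\chi,Z)=(\delta\chi_j,\ n_j+W/\delta)\qquad\text{and then}\qquad(\chi,Z)=(\delta\chi_j,\ -n_j).$$
The last segment ends exactly at $\mathrm{id}+W$.

On each segment, $F_t-\mathrm{id}$ and $\partial_tF_t$ are $O(\delta)$ in $C^k$, and $Z=\pm n_j+O(\alpha)$ in $C^k$. Hence $|Z_t^\perp|\ge1/2$ on $\operatorname{supp}\tilde\chi_j$. Since $n_j\cdot\nabla r=0$, both $B_t$ and $\partial_tB_t$ are $O(\alpha)$ in $C^{k-1}$.

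We apply Lemma 3.1 to each segment. By (2.3) it suffices to show that all $F_t^\lambda$ are embeddings into $D$ and that $\|V^\perp\|_s\le C\delta$ in every stage.

*The case $s\le1$.* Take $w=\delta$. The term $F_t^\lambda-F_t$ and its derivatives in $t$ and $\lambda$ are $O(\alpha\delta^{1-i})$ in $C^i$ for $i=0,1,2$. So $F_t^\lambda$ is $C^1$-close to the identity and is an embedding into $D$. By (2.2),
$$\|V\|_s\le C(\delta+\alpha\delta^{1-s})\le C\delta,\qquad\|dF_t^\lambda\,P_M\|_s\le C(1+\alpha\delta^{-s})\le C.$$
By (2.1) the tangent projection is bounded in $\|\cdot\|_s$. Therefore $\|V^\perp\|_s\le C\delta$.

*The case $s>1$.* Here $\alpha=\delta$, and we take $w=w_0$. Then $F_t^\lambda-\mathrm{id}$ and $V^\perp\circ F_t^\lambda$ are $O(\delta)$ in $C^{k-2}(M)$. Extend both smoothly to $\mathbf R^d$ with comparable $C^{k-2}$ norms. The extended $F_t^\lambda$ is a diffeomorphism close to the identity. Composing with its inverse gives an extension of $V^\perp$ that is $O(\delta)$ in $C^s(\mathbf R^d)$. ∎

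### 3.2 Coiling in higher codimension

With two normal directions available, a piece of $M$ can be wound into a tight coil, to which the old conormal is almost perpendicular. Such spirals are familiar from the Legendrian approximation of curves [5]. The point here is that for $s<1$ the cost of winding and unwinding tends to zero.

**Proposition 3.4.** Let $d-m\ge2$ and $0<s<1$. Then $\|g_M\|_s\le CH_s(J)$, with $C$ depending on $M,D,s$.

*Proof.* Let $U$ be a relatively compact open subset of $\operatorname{int}(\hat M)\cap\{|r|<w_0\}$ for which there are smooth normal fields $n_1,n_2$ on $\hat M$ that are orthonormal on $U$. We prove
$$|g_M(\varphi|_{\partial M})|\le C_0H_s(J)\|\varphi\nabla r\|_s\qquad\text{for }\varphi\in C_c^\infty(U),\tag{3.3}$$
with $C_0$ independent of $\varphi$. The proposition follows by extending functions on $\partial M$ constantly along the collar and using a partition of unity. The other constants in this proof may depend on $\varphi$.

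Put $u_t=r-t\varphi$ for $t\in[0,T]$, with $T$ so small that $|\nabla u_t|\ge1/2$ on $U$. Let $\psi_t$ be the flow on $\hat M$ of
$$Y_t=\varphi\,\nabla u_t/|\nabla u_t|^2,$$
and let $M_t=\psi_t(M)$. The derivative of $J(M_t)$ at $t=0$ is $g_M(\varphi|_{\partial M})$.

*Step 1: the coils.* Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $U'\supset\operatorname{supp}\varphi$. Put $e(x,\theta)=\cos\theta\,n_1(x)+\sin\theta\,n_2(x)$. For small $a>0$ and $0\le\rho\le a$ define
$$F_{\rho,t}(x)=x+\rho\chi(x)\,e\big(x,u_t(x)/a^2\big),\qquad x\in\hat M.$$
These are normal graphs of height at most $a$, so they are embeddings into $D$. The projection $\pi$ of a fixed thin normal disc bundle onto $\hat M$ is smooth and Lipschitz, and $\pi\circ F_{\rho,t}=\mathrm{id}$.

Consider the three stages
$$(\rho,t):\quad(0,0)\to(a,0)\to(a,T)\to(0,T).$$
As in [10, Proposition 2.5], precompose in each stage with the flow of the compactly supported field $-(dF)^{-1}V^\top$. This keeps the images of $\hat M$ and replaces the velocity $V$ by $V^\perp$. Let $\gamma_1,\gamma_2,\gamma_3$ be the end maps of these flows. Restricting the concatenation to $M$ gives a face isotopy from $M$ to $\gamma_3\gamma_2\gamma_1(M)$. We estimate $V^\perp$ on the whole image of $\hat M$.

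*Step 2: winding and unwinding.* Use $\rho$ as time. At $q=F_{\rho,t}(x)$ the velocity is
$$V=\chi e=\rho^{-1}y(q),\qquad y(q):=q-\pi(q).$$
So $\|V\|_0\le1$ and $[V]_1\le C/\rho$, which gives $\|V\|_s\le C\rho^{-s}$.

Since $e$ is a unit vector normal to $\hat M$, we have $V\cdot dF\xi=\rho\chi\,d\chi(\xi)$ for $\xi\in T_x\hat M$. If $P$ denotes the tangent projection of the coil, this says
$$V^\top=\tfrac12\rho\,P\,\nabla(\chi^2\circ\pi).\tag{3.4}$$

The tangent space of the coil is the range of
$$A=dF\,P_{\hat M}=P_{\hat M}+\rho\,\partial_x(\chi e)P_{\hat M}+a^{-2}\big((y\cdot n_1)n_2-(y\cdot n_2)n_1\big)\otimes\nabla u_t.$$
Here $\partial_x$ is taken at fixed $\theta$ and evaluated at $\theta=u_t/a^2$. Because $x=\pi(q)$ and $y$ are Lipschitz functions of $q$, each term has Lipschitz constant at most $Ca^{-2}$ in $q$. Because $\pi\circ F=\mathrm{id}$, the non-zero singular values of $A$ are bounded below.

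By (2.1) and (2.2), $\|P\|_s\le Ca^{-2s}$. Thus in the first and third stages
$$\int_0^a\|V^\perp\|_s\,d\rho\le C\int_0^a\big(\rho^{-s}+\rho a^{-2s}\big)\,d\rho\le Ca^{1-s}.\tag{3.5}$$

By (3.4), the fields generating $\gamma_1$ and $\gamma_3$ are supported in $\operatorname{supp}d\chi$. Near that set $F_{\rho,t}$ does not depend on $t$, so $\gamma_3=\gamma_1^{-1}$. The map $\gamma_2$ is supported in the disjoint set $\operatorname{supp}\varphi$. Hence $\gamma_3\gamma_2\gamma_1=\gamma_2$.

*Step 3: turning the coil.* Over $U'$, the second stage takes place inside the $(m+1)$-dimensional tube parametrised by $x+ae(x,\theta)$. The tangent vector of the tube with $(\dot x,\dot\theta)=(\xi,\tau/a)$ is
$$L_a(\xi,\tau)=\xi+a\,\partial_xe\,\xi+\tau\,\partial_\theta e.$$
The coil is given by $u_t(x)=a^2\theta$. So its tangent vectors satisfy $du_t(\xi)-a\tau=0$, and its velocity satisfies
$$du_t(\xi)-a\tau=\varphi.\tag{3.6}$$
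It follows that $V^\perp=L_a(\xi,\tau)$, where $(\xi,\tau)$ minimises $|L_a(\xi,\tau)|$ subject to (3.6).

The map $L_0$ is an isometry and $du_t\ne0$. Therefore the minimiser is smooth in $(a,t,x,\theta)$, including at $a=0$, where it equals $(Y_t,0)$. It vanishes for $x\notin\operatorname{supp}\varphi$. Consequently $\tau/a$ is smooth as well, and
$$V^\perp=Y_t(x)+aR(a,t,x,\theta),$$
where $R$ is smooth, $2\pi$-periodic in $\theta$, and zero for $x\notin\operatorname{supp}\varphi$.

Over $U'$ we have $a\cos\theta=y\cdot n_1$ and $a\sin\theta=y\cdot n_2$. Hence, as a function on the coil, $aR$ has a bounded Lipschitz constant and size $O(a)$. By (2.2),
$$\|V^\perp\|_s\le C_0\|Y_t\|_s+Ca^{1-s},\tag{3.7}$$
where $C_0$ depends only on the Lipschitz constant of $\pi$.

*Step 4: the final shape.* Let $\Gamma_a(x,\theta)$ be the $x$-component of the time-$T$ flow of $(\dot x,\dot\theta)=(\xi,\tau/a)$. It is smooth in all variables up to $a=0$, and
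$$\Gamma_0(x,\theta)=\psi_T(x),\qquad\gamma_2(x)=\Gamma_a\big(x,r(x)/a^2\big).$$
Put $\tilde\gamma=\Gamma_a(\cdot,0)$. As $a\to0$ it tends to $\psi_T$ in $C^\infty$, and for small $a$ it is a diffeomorphism of $\hat M$.

The diffeomorphism $\tilde\gamma^{-1}\gamma_2$ fixes $\partial M$ and $\partial\hat M$ pointwise. It therefore preserves $\hat M\setminus M$, which is the union of those components of $\hat M\setminus\partial M$ that meet $\partial\hat M$. Thus $\gamma_2(M)=\tilde\gamma(M)$. Proposition 3.3, applied at $M_T$, shows that $J(\gamma_2(M))\to J(M_T)$.

Combining (2.3), (3.5) and (3.7), and letting $a\to0$, we get
$$|J(M_T)-J(M)|\le C_0H_s(J)\int_0^T\|Y_t\|_s\,dt.$$
Dividing by $T$ and letting $T\to0$ proves (3.3). ∎

## 4 Construction of shape functions

In this section $0\le s\le1$, and isotopies may leave $D$. For $\Lambda\ge1$ and $*\in\{\top,\perp\}$ put
$$Q^*_\Lambda(V)=\|V\|_s+\Lambda\|V^*\|_0.$$

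### 4.1 A bound for the tangential drift

The next lemma limits the effect of every cheap, almost normal motion. It assumes no bound on the geometry of the intermediate shapes.

**Lemma 4.1.** Let $0<s\le1$, and assume that $s=1$ or $m=d-1$. There are $C,\ell_0>0$, depending on $M$ and $s$, with the following property. If $0<\ell\le\ell_0$ and an isotopy of $M$ with $F_0=\mathrm{id}$ satisfies
$$\int_0^1Q^\top_\Lambda(V_t)\,dt\le\ell,\qquad\Lambda=\ell^{-s},$$
then for every $p\in\partial M$
$$|F_1(p)-p|\le\ell,\qquad|P_M(p)(F_1(p)-p)|\le C\ell^{1+s}.$$

*Proof.* No point travels further than $\ell$, which gives the first estimate. The second follows by integration from
$$|P_M(p)\,\partial_tF_t(p)|\le C\big(\|V_t^\top\|_0+\ell^s\|V_t\|_s\big).\tag{4.1}$$
To prove (4.1), note that each chord $\Delta_t=F_t(x)-F_t(z)$ satisfies $|\partial_t\Delta_t|\le\|V_t\|_s|\Delta_t|^s$.

*The case $s=1$.* Gronwall's inequality gives $|\Delta_t-\Delta_0|\le2\ell|\Delta_0|$. Hence $|dF_t\xi-\xi|\le2\ell$ for unit vectors $\xi\in T_pM$. Since $dF_t\xi$ is tangent to $M_t$, we obtain
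$$|\partial_tF_t(p)\cdot\xi|\le2\|V_t^\top\|_0+2\ell\|V_t\|_0.$$

*The case $m=d-1$.* Choose $z\in M$ with $|z-p|\le4\ell$ and $\operatorname{dist}(z,\partial M)>2\ell$. Let $n$ be a unit normal of $M$ at $z$, and let $K=\{x\in M:|x-z|\le2\ell\}$.

For $x\in K$ we have $|\Delta_t|\le4\ell$, and hence $|\Delta_t-\Delta_0|\le4\ell^{1+s}$. Also $|\Delta_0\cdot n|\le C\ell^2$. For small $\ell$ it follows that
$$|\Delta_t\cdot n|\le C\ell^{1+s}\ \text{ for }x\in K,\qquad|\Delta_t|>\ell\ \text{ for }|x-z|=2\ell.\tag{4.2}$$

Fix $t$ and put $v=\partial_tF_t(z)$. At every $q\in F_t(K)$,
$$|P_{M_t}(q)v|\le E:=\|V_t^\top\|_0+(4\ell)^s\|V_t\|_s.$$
We claim that
$$|P_M(z)v|\le E+C\ell^s|v|.\tag{4.3}$$

We may assume $v\ne0$. For a hyperplane with projection $P$ and unit normal $n'$,
$$\max\{|e\cdot n'|:\ e\perp v,\ |e|=1\}=|Pv|/|v|,\tag{4.4}$$
since both sides equal the sine of the angle between $v$ and $n'$. This is where codimension one is used.

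Take a unit vector $e\perp v$, and solve $\gamma'=P_{M_t}(\gamma)e$ on $M_t$ with $\gamma(0)=F_t(z)$. The speed is at most one. So by the second part of (4.2), the solution exists on $[0,\ell]$ and stays in $F_t(K)$. There (4.4) gives $|\gamma'-e|\le E/|v|$. By the first part of (4.2),
$$\ell\,|e\cdot n|\le|(\gamma(\ell)-\gamma(0))\cdot n|+\ell E/|v|\le C\ell^{1+s}+\ell E/|v|.$$
Maximising over $e$ and using (4.4) again proves (4.3).

Finally, $|\partial_tF_t(p)-v|\le(6\ell)^s\|V_t\|_s$ and $|P_M(p)-P_M(z)|\le C\ell$. So (4.3) implies (4.1). ∎

### 4.2 Smoothing

Let $\Psi$ be a smooth diffeomorphism of $\mathbf R^d$ with $\|\Psi-\mathrm{id}\|_{C^2}\le\sigma\le1/4$. It carries a field $V$ on $N$ to the field $\Psi_*V=(D\Psi\,V)\circ\Psi^{-1}$ on $\Psi(N)$. The product rule gives $\|\Psi_*V\|_s\le(1+C\sigma)\|V\|_s$. By (2.1), the tangent projections change by at most $C\sigma$. Therefore
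$$Q^*_\Lambda(\Psi_*V)\le(1+C\Lambda\sigma)\,Q^*_\Lambda(V),\tag{4.5}$$
with $C$ independent of $N$.

We now average over such diffeomorphisms. This adapts the infinite convolution used to smooth Lipschitz functions on separable Banach spaces; compare [6].

**Lemma 4.2.** Let $J_0$ be a real function on the set of all submanifolds such that
$$|J_0(N_T)-J_0(N_0)|\le\int_0^TQ^*_\Lambda(V_t)\,dt\tag{4.6}$$
for every isotopy. For each $\eta>0$ there is a differentiable shape function $J$ on the same set with
$$|J-J_0|\le\eta,\qquad|dJ(N)(V)|\le2Q^*_\Lambda(V)\quad\text{for all }N\text{ and }V.$$

*Proof.* Choose $X_1,X_2,\dots\in C_c^\infty(\mathbf R^d,\mathbf R^d)$ whose span is dense in that space for the $C^1$ norm. Scale them so that $\|X_i\|_{C^{i+1}}\le2^{-i}\sigma$. Let $\omega_1,\omega_2,\dots$ be independent random variables with a common smooth density supported in $[-1,1]$. Put
$$\Psi_\omega=\mathrm{id}+\sum_i\omega_iX_i,\qquad J(N)=\mathbf E\,J_0(\Psi_\omega(N)).$$

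Fix $N$ and write $j(F)=J_0(F(N))$. On the convex set of smooth maps with $[F-\mathrm{id}]_1\le1/2$, applying (4.6) to segments gives
$$|j(F)-j(F')|\le C\Lambda\|F-F'\|_1,\tag{4.7}$$
with $C$ independent of $N$. So the expectation exists and $|J-J_0|\le C\Lambda\sigma$. By (4.5), $J$ satisfies (4.6) with the extra factor $1+C\Lambda\sigma$. For small $\sigma$, both claimed bounds follow once we show that $J$ is differentiable.

Let $F_t$ be an isotopy of $N$ with $F_0=\mathrm{id}$ and $V_0=V$. In the norm $\|\cdot\|_1$, uniformly in $\omega$,
$$\Psi_\omega\circ F_t=\Psi_\omega+tZ_\omega+O(t^2),\qquad Z_\omega=V+\sum_i\omega_i\,DX_i\,V.$$
Let $\varepsilon>0$. Truncate this series, and approximate each remaining field by a finite combination of the $X_i$. This gives an integer $n$ and an affine map $b:\mathbf R^n\to\mathbf R^n$ with
$$\sup_\omega\Big\|Z_\omega-\sum_{i\le n}b_i(\omega_1,\dots,\omega_n)X_i\Big\|_1\le\varepsilon.$$

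Let $f_n$ be the joint density of $\omega_1,\dots,\omega_n$. In $\mathbf E\,j(\Psi_{\omega+tb(\omega)})$, a change of these $n$ variables moves the dependence on $t$ to the density. The new density is smooth in $t$, with derivative $-\operatorname{div}(f_nb)$ at $t=0$. So this expectation has a derivative $\mathcal D(b)$ at $0$, which is linear in $b$ and is unchanged if $n$ is increased. By (4.7),
$$\limsup_{t\to0}\Big|\frac{J(F_t(N))-J(N)}t-\mathcal D(b)\Big|\le C\Lambda\varepsilon.$$
Since $\varepsilon$ is arbitrary, the derivative exists and is the limit of $\mathcal D(b)$ as $\varepsilon\to0$. Hence it depends only on $V$, and it does so linearly. ∎

## 5 Lower bounds for the two terms

For $X\in C_c^\infty(D,\mathbf R^d)$ we denote the flow of $X$ by $\Phi_t$. The suprema below run over all shape functions on $\Xi$ that are differentiable in the sense of Definition 2.1.

### 5.1 The face term

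**Theorem 5.1.** Let $M\subset D$ be a compact smooth $m$-dimensional submanifold with $1\le m<d$ and $\partial M\ne\emptyset$. Let $s\ge0$.

(a) Suppose that $s=0$, or that $0<s<1$ and $d-m\ge2$. Then there is $c=c(M,D,s)>0$ such that every differentiable $J:\Xi\to\mathbf R$ satisfies
$$H_s(J)\ge c\,\|g_M\|_s.$$
For $s=0$ we have, more precisely,
$$H_0(J)=\sup_{N\in\Xi}\|dJ(N)\|_0\ge G_0(J).$$

(b) Suppose that $s\ge1$, or that $0<s<1$ and $d-m=1$. Let $X\cdot\nu\not\equiv0$ on $\partial M$, and let $\beta=1/(1+\min\{s,1\})$. Then there are $c,C,t_0>0$ such that
$$c\,t^\beta\le\sup_{H_s(J)\le1}|J(\Phi_t(M))-J(M)|\le C\,t^\beta\qquad\text{for }0<t\le t_0.$$
Moreover,
$$\sup_{H_s(J)\le1}|g_M(X\cdot\nu)|=\infty.$$

*Proof.* (a) For $s>0$ this is Proposition 3.4. For $s=0$, apply Proposition 3.2 at every $N\in\Xi$ and note that $\|h_N\|_0\le\|dJ(N)\|_0$. We also have $\|g_N\|_0\le\|dJ(N)\|_0$, because $\varphi\nu$ extends to a tangent field with the same supremum.

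(b) The upper bound is Proposition 3.3 with $W=\Phi_t-\mathrm{id}$. Since $H_s\le H_1$ for $s>1$, we may assume $s\le1$ in the rest of the proof.

Fix $p\in\partial M$ with $X(p)\cdot\nu(p)\ne0$. Put $\ell=c_1t^\beta$ and $\Lambda=\ell^{-s}$, with a small $c_1>0$ to be chosen. For every submanifold $N$ define
$$J_0(N)=\min\Big\{\ell,\ \inf\int_0^1Q^\top_\Lambda(V_\tau)\,d\tau\Big\}.$$
The infimum runs over the isotopies of $M$ with $F_0=\mathrm{id}$ and $F_1(M)=N$, and it is $\infty$ if there are none. Then $J_0(M)=0$, and (4.6) holds by concatenation.

We claim that $J_0(\Phi_t(M))=\ell$ for small $t$. Otherwise some isotopy as in Lemma 4.1 ends at $\Phi_t(M)$. Then $F_1(p)=\Phi_t(p')$ for some $p'\in\partial M$. Since $\beta<1$, for small $t$ we have $t\le\ell$ and $|p'-p|\le2\ell$. As $(p'-p)\cdot\nu(p)=O(\ell^2)$, it follows that
$$(F_1(p)-p)\cdot\nu(p)=t\,X(p)\cdot\nu(p)+O(\ell^2).$$
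Lemma 4.1 now gives
$$t\,|X(p)\cdot\nu(p)|\le C\ell^{1+s}=Cc_1^{1+s}\,t,$$
with $C$ independent of $c_1$. For small $c_1$ this is false, which proves the claim.

Apply Lemma 4.2 with $\eta=\ell/4$ and divide the result by two. We obtain a differentiable $J$ with
$$|dJ(N)(V)|\le Q_\Lambda^\top(V),\qquad J(\Phi_t(M))-J(M)\ge\ell/4.$$
For normal $V$ we have $Q^\top_\Lambda(V)=\|V\|_s$. So $H_s(J)\le1$, and the lower bound follows.

For the last assertion, the mean value theorem gives $t'\in(0,t)$ with $dJ(\Phi_{t'}(M))(X)\ge\ell/(4t)$. Put $\tilde J(N)=J(\Phi_{t'}(N))$. Since $\Lambda t\to0$ as $t\to0$, (4.5) gives $H_s(\tilde J)\le2$ for small $t$. The front term of $\tilde J$ satisfies
$$\tilde g_M(X\cdot\nu)\ge d\tilde J(M)(X)-2\|X^\perp\|_s\ge\tfrac14c_1t^{\beta-1}-2\|X^\perp\|_s.$$
The right-hand side tends to infinity as $t\to0$. ∎

**Remarks 5.2.** (a) The shape functions constructed in part (b) are defined and differentiable at all submanifolds of $\mathbf R^d$, and their face terms obey the same bound everywhere. They depend on $t$, and we do not claim that they arise from a boundary value problem.

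(b) The assumption $m<d$ is necessary. For $m=d$ there is no face term, while the volume is not constant.

### 5.2 The front term

The next proof uses the retraction idea behind Gromov's theorem on open manifolds [5].

**Theorem 5.3.** Let $M$ and $s$ be as in Theorem 5.1, and suppose that every component of $M$ has non-empty boundary.

(a) For each $N\in\Xi$ there is $c>0$ such that every differentiable $J:\Xi\to\mathbf R$ satisfies
$$G_s(J)\ge c\,|J(N)-J(M)|.$$

(b) If $X^\perp\not\equiv0$ on $M$, then
$$\liminf_{t\searrow0}\ \sup_{G_s(J)\le1}|J(\Phi_t(M))-J(M)|>0.$$

*Proof.* (a) By (2.4) it suffices to join $M$ to $N$ by a front isotopy in $D$. Being so joined is an equivalence relation on $\Xi$, and the time interval of an isotopy is connected. It is therefore enough to treat $N=(\mathrm{id}+W)(M)$ with $W$ small in $C^1$, where $M$ now stands for any element of $\Xi$.

For each $p\in M$ there is a smooth family of embeddings $S_t:M\to M$ with $S_0=\mathrm{id}$ and $p\notin S_1(M)$. To see this, choose a tangent field that points strictly inward on $\partial M$ and has a trajectory from a boundary point to $p$. For interior $p$, such a field is obtained by extending the tangent of an embedded arc. Then run its forward flow beyond the time at which that trajectory reaches $p$.

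By compactness there are finitely many such families $S^j_t$ and a partition of unity $(\chi_j)$ with $\chi_j=0$ on $S_1^j(M)$. For small $W$, the maps
$$F^j=\mathrm{id}+(\chi_1+\dots+\chi_j)W$$
are embeddings into $D$. Both $F^{j-1}\circ S_t^j$ and $F^j\circ S_t^j$ are front isotopies, and they agree at $t=1$. Hence $F^{j-1}(M)$ is joined to $F^j(M)$ for every $j$.

(b) Choose an interior point $p$ of $M$ with $X^\perp(p)\ne0$. Then $p\notin\Phi_t(M)$ for small $t>0$. For $\Lambda\ge1$ put
$$J_0(N)=\min\{\Lambda\operatorname{dist}(p,N),\ \operatorname{dist}(p,\partial N)\}.$$

We check (4.6) with $*=\perp$. Along an isotopy, the distances $d_1=\operatorname{dist}(p,N_\tau)$ and $d_2=\operatorname{dist}(p,\partial N_\tau)$ are Lipschitz in $\tau$. Consider a time at which $d_1$, $d_2$ and $J_0$ are all differentiable.

If $J_0=d_2$, then $|J_0'|=|d_2'|\le\|V\|_0$. Otherwise $d_1<d_2$, so a nearest point $q\in N_\tau$ to $p$ is interior and $q-p$ is normal to $N_\tau$. Then $d_1'=V(q)\cdot(q-p)/|q-p|$ if $d_1>0$, and $d_1'=0$ if $d_1=0$. In both cases $|J_0'|\le\Lambda\|V^\perp\|_0$. This proves (4.6).

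Put $c=\operatorname{dist}(p,\partial M)/2$. We have $J_0(M)=0$. For each small $t>0$ we can choose $\Lambda$ so large that $J_0(\Phi_t(M))\ge c$. Lemma 4.2 with $\eta=c/4$ gives a differentiable $J$ with $G_s(J)\le G_0(J)\le2$ and $J(\Phi_t(M))-J(M)\ge c/2$. ∎

Applying Theorems 5.1(a) and 5.3(a) to a difference of shape functions gives two uniqueness statements.

**Corollary 5.4.** Two differentiable shape functions on $\Xi$ with the same face term at every $N\in\Xi$ differ by a constant.

**Corollary 5.5.** Suppose that every component of $M$ has non-empty boundary. Then two differentiable shape functions on $\Xi$ with the same front term at every $N\in\Xi$ differ by a constant.

The hypothesis of Corollary 5.5 cannot be removed, since the total area of the components without boundary has zero front term.

## 6 Application to shape functions

### 6.1 Cracked sets

Let $\Omega=D\setminus M$, where $M$ is a smooth connected crack with non-empty boundary. Under deformations supported in $D$, a shape function of $\Omega$ is a function of $M$ alone [12, Section 6.1]. Suppose that it is differentiable on the isotopy class of the crack. By Corollaries 5.4 and 5.5, it is determined up to a constant by its response to crack growth at all cracks of the class. It is equally determined by its response to normal displacements.

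If the normal response is always a measure of mass at most $L$, then by Theorem 5.1(a) the same is true of the front term. If the normal response is only uniformly bounded in the dual of $C^s$ with $0<s<1$, the outcome depends on the codimension. For a curve in $\mathbf R^3$ this bound controls the front term at each crack. For a curve in $\mathbf R^2$ or a surface in $\mathbf R^3$ it does not.

### 6.2 The position of the end points

Let $M$ be an arc and $e$ a unit vector, and put $J(N)=\sum_{p\in\partial N}p\cdot e$. Then
$$\|h_N\|_0=\sum_{p\in\partial N}|e^\perp(p)|,\qquad\|g_N\|_0=\sum_{p\in\partial N}|e\cdot\nu(p)|.$$
At a segment perpendicular to $e$ we have $g_M=0$ and $h_M\ne0$. At a segment parallel to $e$ we have $h_M=0$ and $\|g_M\|_0=2=H_0(J)$. So the supremum over shapes in Theorem 5.1(a) is needed, and the constant $1$ for $s=0$ cannot be increased.

### 6.3 The elastic energy

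Let $E(N)=\int_N\kappa^2$, where $N$ is a planar arc with curvature $\kappa$. The final remark of the arXiv version of [12] presents $E$ as a shape function whose front term vanishes. Since $E$ is not constant, Corollary 5.5 excludes this.

The front term is easily computed. A tangent field slides the end points $A$ and $B$ along an extension of the arc, so
$$g_N(\varphi)=\kappa(A)^2\varphi(A)+\kappa(B)^2\varphi(B).$$
In the notation of [12, Section 6.3] this is $[\kappa^2\,\dot\gamma\cdot T]_0^L$, a term lost in the last substitution made there. The structure theorem of [12] is not affected.
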